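\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A Minimum Modulus Proof of the Topology Invariant Stability
Certificate for DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regulated loads can destabilize a DC microgrid. Chevalier et al.\ showed that
a stable network stays stable while its controller gains are raised, provided
that the eigenmodes move continuously and that, at each frequency and gain,
one rotation gives every component admittance a positive real part. This paper
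proves their theorem in two paragraphs, without tracking or counting
eigenmodes. The smallest modulus of the characteristic function on a half-disc
is continuous in the gain, and it is either zero or at least a fixed positive
number. It therefore never reaches zero. In place of continuously moving
eigenmodes, we assume only a continuously varying characteristic function
whose right half plane zeros stay bounded. Two examples show that this
assumption cannot be omitted.
\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onverter} loads in a DC microgrid act as negative resistances
at low frequencies, so passivity alone cannot certify small-signal stability.
When users are free to add devices and rewire the grid, an eigenvalue
computation for each configuration is also impractical. This motivates tests
which involve only the individual components; see \cite{survey} for a recent
review.

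Chevalier et al.\ \cite[Theorem 1]{source} gave such a test. The controller
gains are scaled by $\alpha\in[0,1]$, the network is stable at $\alpha=0$, and
at each frequency and each $\alpha$ the component admittances must lie in a
common open half plane bounded by a line through the origin. Their proof
analyzes the kernel of a weighted Laplacian to show that the rotated
admittance matrix has a positive definite Hermitian part. A rank criterion
then gives nonsingularity on the imaginary axis. Finally, a zero exclusion
lemma, which takes the continuous motion of the eigenmodes for granted, gives
stability. The closest earlier work, by Cavanagh, Vorobev, and Turitsyn
\cite{cavanagh}, sums an ``augmented power dissipation'' over the components
and also appeals to zero exclusion.

Later criteria of this kind rest on the multivariable Nyquist criterion
\cite{laib} or on the mixed small gain-phase theorem \cite{huang}. Zero
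exclusion itself has been proved for polynomials by Brouwer degree
\cite{mawhin}, and by estimating and taking limits of individual roots
\cite[Lemma 2.5]{xiong}. A stability certificate, however, needs neither the
positions of the unstable eigenmodes nor their number. It only needs to know
whether there are any, and one real number answers that question.

This paper makes two contributions.
\begin{enumerate}
\item We prove \cite[Theorem 1]{source} and its two corollaries from a power
balance, the minimum modulus principle, and the intermediate value theorem.
For models of finite order, a comparison of distances replaces the minimum
modulus principle.
\item We state the regularity which this proof needs
(Assumption~\ref{as:reg}): the characteristic function varies continuously,
and its right half plane zeros stay bounded. This follows from the premise of
continuously moving eigenmodes in \cite{source}, and the theorem is false if
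it is dropped.
\end{enumerate}

The ingredients are classical. The power balance is Tellegen's theorem
\cite{tellegen}, and its rotated form is the augmented power dissipation of
\cite{cavanagh}. Detecting a zero by comparing interior and boundary moduli is
a textbook route to the open mapping and Hurwitz theorems
\cite[Ch.~8]{remmert}. Carrying stability along a homotopy by a uniform bound
is the method of Megretski and Rantzer \cite{iqc}. We claim only their
combination into a short proof of this certificate.

Section~\ref{sec:back} sets up the model. Section~\ref{sec:cert} gives the
proof, the corollaries, and two examples. Section~\ref{sec:disc} compares the
proof with earlier ones, and Section~\ref{sec:con} concludes. The Appendix,
which the proof does not use, treats integral controllers.

\section{Technical Background}\label{sec:back}
We first recall the network model of \cite{source}, and then specify how it
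may depend on the gain.

\subsection{Network Model}
The network has $n$ buses and a finite set $\mathcal C$ of components. Each
component joins two buses (a line) or joins a bus to ground (a load, source,
or other shunt). As in \cite{source}, every bus is linked to ground by some
chain of components. Component $k$ has a scalar admittance $Y_k(s,\alpha)$,
where $\alpha\in[0,1]$ is the gain parameter. The dynamics are real, so
$Y_k(\bar s,\alpha)=\overline{Y_k(s,\alpha)}$.

Given bus voltages $\bm v\in\mathbb C^n$, write the voltage across component
$k$ as $\bm e_k^\top\bm v$, with $\bm e_k\in\mathbb R^n$. This is $v_i-v_l$
for a line between buses $i$ and $l$, and $v_i$ for a shunt at bus $i$. The
nodal admittance matrix is
\begin{equation}\label{eq:Y}
\Y(s,\alpha)=\sum_{k\in\mathcal C}Y_k(s,\alpha)\,\bm e_k\bm e_k^\top .
\end{equation}
If no component has a voltage across it, then every bus is at ground
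potential. Thus
\begin{equation}\label{eq:ground}
\bm v\ne\bm 0\quad\Longrightarrow\quad
\bm e_k^\top\bm v\ne0\ \text{ for some }k\in\mathcal C .
\end{equation}

\begin{definition}
A point $s_0$ at which all admittances are finite is an \textbf{eigenmode} if
$\Y(s_0,\alpha)\bm v=\bm 0$ for some $\bm v\ne\bm 0$. The network is
\textbf{stable} at $\alpha$ if all its eigenmodes have negative real part.
\end{definition}

Poles of components may be counted as eigenmodes or not, according to the
model. The proof is the same either way, because the certificates below
presuppose finite admittances on the imaginary axis.

\subsection{Dependence on the Gain}
The argument in \cite[Sec.~III]{source} starts from the premise that the
eigenmodes move continuously with $\alpha$. We need only the following.

\begin{assumption}\label{as:reg}
There are a half-disc $\Omega=\{s:\re s\ge0,\ |s|\le\rho\}$ and a continuous
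\textbf{characteristic function} $\chi:\Omega\times[0,1]\to\mathbb C$,
analytic in $s$ in the interior of $\Omega$, with this property: for every
$\alpha$, the eigenmodes with $\re s\ge0$ all satisfy $|s|<\rho$, and they are
exactly the zeros of $\chi(\cdot,\alpha)$.
\end{assumption}

The premise of \cite{source} implies Assumption~\ref{as:reg}. Indeed, if the
eigenmodes are continuous functions $s_1(\alpha),\dots,s_N(\alpha)$, take
$\rho>\max_{i,\alpha}|s_i(\alpha)|$ and
\begin{equation}\label{eq:prod}
\chi(s,\alpha)=\prod_{i=1}^N\bigl(s-s_i(\alpha)\bigr).
\end{equation}

\begin{remark}\label{rem:check}
The assumption can also be checked from coefficients, with no knowledge of the
roots. For example, let $Y_k=p_k/q_k$, where $p_k$ and $q_k$ are polynomials
in $s$ and in delay factors $e^{-\tau s}$, $\tau\ge0$, with coefficients
continuous in $\alpha$. Suppose that no $q_k$ vanishes for $\re s\ge0$, and
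put $\chi=\det\Y\cdot\prod_kq_k$. Each $Y_k$ enters \eqref{eq:Y} through a
rank one matrix, so $\det\Y$ is affine in $Y_k$, and $\chi$ is a polynomial of
the same kind. Suppose that its highest power of $s$ has a delay-free
coefficient which vanishes for no $\alpha$. Since $|e^{-\tau s}|\le1$ for
$\re s\ge0$, that term dominates there for large $|s|$, uniformly in $\alpha$.
This supplies $\rho$.
\end{remark}

\section{Proof of the Decentralized Certificates}\label{sec:cert}
The idea is to watch the smallest value of $|\chi|$ on $\Omega$. While the
network is stable, this value is attained on the boundary $\partial\Omega$,
where the hypotheses keep it away from zero. To lose stability, it would have
to jump.

We use the \emph{minimum modulus principle} \cite[Sec.~5.4.3]{krantz}: if $f$
is analytic in a bounded domain, and continuous and nonzero on its closure,
then $|f|$ attains its minimum on the boundary.

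\subsection{The Main Certificate}

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm}
Let Assumption~\ref{as:reg} hold, and let the network be stable at $\alpha=0$.
Suppose that for every $\omega\ge0$ and $\alpha\in[0,1]$ there is a rotation
$\D=e^{j\phi(\omega,\alpha)}$ with
\begin{equation}\label{eq:cert}
\re\{\D\,Y_k(j\omega,\alpha)\}>0\quad\text{for all }k\in\mathcal C .
\end{equation}
Then the network is stable at every $\alpha\in[0,1]$.
\end{theorem}

\begin{proof}
For $\omega\ge0$ and $\bm v\ne\bm0$, relations \eqref{eq:Y},
\eqref{eq:ground}, and \eqref{eq:cert} give the power balance
\begin{equation}\label{eq:power}
\re\{\D\,\bm v^\dagger\Y(j\omega,\alpha)\bm v\}
=\sum_{k\in\mathcal C}\re\{\D Y_k\}\,|\bm e_k^\top\bm v|^2>0 .
\end{equation}
So $j\omega$ is not an eigenmode, and by conjugation neither is $-j\omega$.
Hence $\chi$ has no zero on the compact set $\partial\Omega\times[0,1]$, and
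$|\chi|\ge\delta$ there for some $\delta>0$.

Since $\chi$ is uniformly continuous, the function
\[
\mu(\alpha)=\min_{s\in\Omega}|\chi(s,\alpha)|
\]
is continuous. The network is stable at $\alpha$ exactly when $\mu(\alpha)>0$,
and in that case the minimum modulus principle gives $\mu(\alpha)\ge\delta$.
Thus $\mu$ takes no value in $(0,\delta)$. Because $\mu(0)\ge\delta$, the
intermediate value theorem shows that $\mu$ never vanishes.
\end{proof}

\begin{remark}\label{rem:elem}
For models of finite order, where $\chi$ factors as in \eqref{eq:prod}, the
minimum modulus principle is not needed. If every $\re s_i<0$ and $x\ge0$,
then $|x+j\omega-s_i|\ge|j\omega-s_i|$. Multiplying over $i$ gives
$|\chi(x+j\omega,\alpha)|\ge|\chi(j\omega,\alpha)|\ge\delta$ for
$x+j\omega\in\Omega$.
\end{remark}

No continuity of $\phi$ was used. For $Y_k\ne0$, write
$\theta_k=\angle Y_k(j\omega,\alpha)$. Then
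$\re\{\D Y_k\}=|Y_k|\cos(\phi+\theta_k)$, which gives the phase form of the
theorem.

\begin{corollary}[{\cite[Corollary 1]{source}}]
Theorem~\ref{thm} remains true with \eqref{eq:cert} replaced by
\begin{equation}\label{eq:phase}
|\phi+\theta_k|<\pi/2\quad\text{for all }k\in\mathcal C .
\end{equation}
\end{corollary}

\subsection{Negative Admittance at Zero Frequency}
At $\omega=0$, a regulated load and a line have admittances of opposite sign,
so \eqref{eq:phase} fails. In \cite{source}, the matrix $\Y(0,\alpha)$ is
instead assumed to be nonsingular.

\begin{corollary}[{\cite[Corollary 2]{source}}]\label{cor:zero}
Let Assumption~\ref{as:reg} hold, and let the network be stable at $\alpha=0$.
Suppose that for every $\alpha\in[0,1]$ we have $\det\Y(0,\alpha)\ne0$, and
that \eqref{eq:phase} can be met at every $\omega>0$. Then the network is
stable at every $\alpha\in[0,1]$.
\end{corollary}

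\begin{proof}
The proof of Theorem~\ref{thm} used \eqref{eq:cert} at $\omega=0$ only to show
that $s=0$ is not an eigenmode. That is now a hypothesis.
\end{proof}

\subsection{Simple One-Bus Examples}\label{sec:ex}
With one bus and one shunt $Y$, a rotation satisfying \eqref{eq:cert} exists
whenever $Y(j\omega,\alpha)$ is finite and nonzero. The following networks
therefore meet every hypothesis of Theorem~\ref{thm} except
Assumption~\ref{as:reg}. Both are unstable for all $\alpha>0$.

\subsubsection{An eigenmode arriving from infinity}
Let $Y=1-\alpha s$. There is no eigenmode at $\alpha=0$, but $s=1/\alpha$ is
one for $\alpha>0$.

\subsubsection{An eigenmode hidden by a cancellation}
Let $Y=(3s-\alpha)/(s+\alpha)$. At $\alpha=0$ this is the constant $3$, but
$s=\alpha/3$ is an eigenmode for $\alpha>0$.

The continuity premise of \cite{source} is thus a necessary part of the
theorem, although it is not repeated in the statement there.

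\section{Discussion}\label{sec:disc}
Taking one bus with a polynomial admittance shows that Theorem~\ref{thm}
contains the zero exclusion principle for real polynomials. A self-contained
proof must therefore establish that principle, in addition to clearing the
imaginary axis. The two paragraphs of our proof do both. The savings over
earlier arguments are these:
\begin{itemize}
\item Identity \eqref{eq:power}, which follows \cite{cavanagh}, replaces the
splitting into line and shunt matrices, the Laplacian kernel, and the rank
criterion of \cite{source}.
\item The continuous dependence of eigenmodes on the model, on which
\cite{source} and \cite{cavanagh} rely, is not used. We need only the
continuity of a minimum over a fixed compact set.
\item Nothing is counted, so there is no Nyquist criterion as in \cite{laib},
no degree as in \cite{mawhin}, and no appeal to Rouch\'e's theorem.
\item The most elementary complete alternative known to us combines
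\eqref{eq:power} with \cite[Lemma 2.5]{xiong}. Both routes need a bound on the
roots. That lemma also needs a perturbation estimate for a root and a separate
limit argument for sequences of roots, and it is confined to polynomials. The
gap in the values of $\mu$ replaces both steps, and it applies unchanged to
the delay models of Remark~\ref{rem:check}.
\end{itemize}

Two limitations belong to the certificate itself:
\begin{itemize}
\item It is a sufficient condition, and it concerns small signals only.
\item Scaling an integral controller to zero gain creates a cancellation at
$(s,\alpha)=(0,0)$. This happens in the converter examples of \cite{source}.
Our second example shows that stability at $\alpha=0$ is then not enough. One
may start the homotopy from a positive gain known to be stable. Alternatively,
the Appendix gives a condition for loads with one integrator. We do not treat
a start from zero gain with nested integrators.
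\end{itemize}

\section{Conclusion}\label{sec:con}
Under Assumption~\ref{as:reg}, the certificate of \cite{source} follows from
two observations. A power balance keeps the characteristic function away from
zero on the imaginary axis. Its minimum modulus on a half-disc then has a gap
in its possible values, which a continuous change of gain cannot cross.

\appendix[Integral Controllers at Zero Gain]
Suppose that each admittance has the form
\begin{equation}\label{eq:int}
Y_k=P_k(s)+Q_k(s)\,w_k,\qquad w_k=\frac{s}{s+\alpha\,t_k(s)},
\end{equation}
with $w_k=1$ at $\alpha=0$. Here $P_k$, $Q_k$, and $t_k$ are continuous and
real at $s=0$, with $Q_k(0)\ge0$ and $t_k(0)>0$. An RL line has this form with
$Q_k=0$ and $t_k=1$. So does the buck converter of \cite{source}, with
$P_k=1/Z_N+C_fs$, $Q_k=1/Z_D-1/Z_N$, and $t_k=sT(s)$ in the notation used
there. Clearing denominators gives $\chi$ a zero at $(0,0)$ which need not be
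an eigenmode.

\begin{proposition}
Suppose that \eqref{eq:int} holds and that
$\Y_{\rm dc}=\sum_kP_k(0)\,\bm e_k\bm e_k^\top$ is positive definite. Then
Corollary~\ref{cor:zero} remains true if $\chi$ in Assumption~\ref{as:reg} is
allowed an additional zero at $(s,\alpha)=(0,0)$.
\end{proposition}

\begin{proof}
Given $\varepsilon\in(0,\pi/2)$, choose $r\in(0,\rho)$ such that every $t_k$
is nonzero, with $|\angle t_k|\le\varepsilon$, on
$B=\{s\in\Omega:|s|\le r\}$. For $s\in B\setminus\{0\}$ we have
$w_k=1/(1+z)$, where $z=\alpha t_k/s$ lies in the closed sector
$|\angle z|\le\pi/2+\varepsilon$. Then $1+z$ lies in the same sector, and
$|1+z|\ge\cos\varepsilon$. Hence
\[
|w_k|\le1/\cos\varepsilon,\qquad \re w_k\ge-\tan\varepsilon .
\]
These bounds also hold at $s=0$, where $w_k\in\{0,1\}$. Given $\eta>0$, taking
first $\varepsilon$ and then $r$ small therefore ensures
$\re Y_k\ge P_k(0)-\eta$ on $B\times[0,1]$. For small enough $\eta$ and all
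$\bm v\ne\bm0$, it follows that
\[
\re\{\bm v^\dagger\Y\bm v\}\ge\bm v^\dagger\Y_{\rm dc}\bm v
-\eta\sum_k|\bm e_k^\top\bm v|^2>0 .
\]
So $B$ contains no eigenmode for any $\alpha$. The proof of Theorem~\ref{thm}
now applies with $\Omega$ replaced by $\{s\in\Omega:|s|\ge r\}$, and it uses
the phase condition only for $\omega\ge r$.
\end{proof}

The second example of Section~\ref{sec:ex} has the form \eqref{eq:int} with
$P=-1$, $Q=4$, and $t=1$. Positive definiteness of $\Y_{\rm dc}$ therefore
cannot be weakened to nonsingularity.

\end{document}
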